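# A note on a short existence proof for semi-affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vu proved that a semi-affine variational inequality over a nonempty closed convex set in a finite-dimensional Hilbert space is solvable under three assumptions: the operator is positive semidefinite plus on the recession cone, its quadratic form satisfies an asymptotic lower bound on the set, and a strict feasibility condition holds. We prove this theorem, with unchanged assumptions, in two short steps. An explicit map is shown to be bounded, and one application of Brouwer's theorem to its composition with the metric projection gives a solution. No truncated problem, normal cone calculus, exceptional family or homotopy is needed.

**Keywords:** Semi-affine variational inequality, solution existence, recession cone, metric projection, Brouwer's fixed point theorem

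## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real finite-dimensional Hilbert space $\mathcal H$. Given a linear operator $T$ on $\mathcal H$ and $c\in\mathcal H$, write $F(x)=Tx+c$. The *semi-affine variational inequality problem* of Tam [1] is

$$
\text{find } x\in K \text{ such that } \langle F(x),y-x\rangle\ge 0\quad\forall y\in K. \tag{sAVI}
$$

We write $\mathrm{Sol}(T,c,K)$ for its set of solutions.

The main result of Vu [2, Theorem 3.2], restated below as Theorem 3.1, gives conditions for solvability that allow $T$ to be nonmonotone and $K$ to be unbounded. For related earlier results on cones, see Gowda and Seidman [3]. The proof in [2] solves a family of truncated problems and attaches multipliers to them by a sum rule for normal cones. If (sAVI) has no solution, this produces an exceptional family in the sense of [4], which is then excluded by a recession estimate.

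Classical results already shorten that proof. The shortest version we can assemble from the literature has four steps, for a suitable $\bar x\in K$:

- (a) Show by the recession estimate that $\{x\in K\mid\langle F(x),x-\bar x\rangle\le0\}$ lies in an open ball.
- (b) Solve an auxiliary problem on the intersection of $K$ with the closed ball. This is the Hartman–Stampacchia theorem [5], which follows from Brouwer's theorem and the metric projection.
- (c) Test with $\bar x$ to locate the auxiliary solution in the open ball.
- (d) Use convexity to extend its inequality from the truncated set to all of $K$.

Steps (b)–(d) form the usual coercivity argument [6, Chapter I], [7]. They can be replaced by existence theorems based on degree theory [8, Proposition 2.2.3] or on Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [9], but the work then lies in those theorems.

Our proof keeps one recession estimate and one use of Brouwer's theorem. It has no auxiliary problem, so there is no auxiliary solution to locate or to transfer back to $K$. We average $x-F(x)$ and $\bar x$ with weights $1$ and

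$$\mu(x)=\max\{0,\langle F(x),x-\bar x\rangle\}.$$

The weight $\mu$ grows fast enough to make this average bounded on all of $K$, and it vanishes at the point supplied by Brouwer's theorem. No existence theorem for variational inequalities is cited, even for compact sets.

Several ingredients are borrowed. The recession estimate is the computation in [2, (7)–(12)] with one additional term. A positive-part weight that must vanish at a fixed point is Nash's device [10]. Fixed point formulations through the projection are classical [11], and we compose the maps in the order used for Robinson's normal map [12]. The perturbation $F(x)+\mu(x-\bar x)$, with $\mu$ a scalar parameter, underlies Tikhonov regularization, exceptional families and the homotopy arguments of [8]. Our contribution is to make this parameter an explicit function of $x$ that renders the map bounded. We have not seen this construction in earlier work.

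Section 2 states the two standard facts we use, and Section 3 contains the proof. The examples in Section 4 show that finite dimension is necessary and that the theorem in turn implies Brouwer's theorem. Section 5 concludes.

## 2. Notations and preliminary results

Except in Example 4.1, $\mathcal H$ is finite-dimensional. The adjoint of $T$ is $T^*$, and the *recession cone* of $K$ is

$$0^+K=\{v\in\mathcal H\mid y+sv\in K\ \text{ for all } y\in K,\ s\ge0\}.$$

**Definition 2.1** (see [2], [3]). The operator $T$ is *positive semidefinite plus* on a cone $C$ if, for each $v\in C$, we have $\langle Tv,v\rangle\ge0$, with equality only if $(T+T^*)v=0$.

**Lemma 2.1** (metric projection, [6, Chapter I]). *Each $z\in\mathcal H$ has a unique nearest point $Pz$ in $K$. The map $P$ is continuous, and*

$$\langle Pz-z,\,y-Pz\rangle\ge0\quad\forall y\in K.$$

**Lemma 2.2** (Brouwer [13]). *A continuous map of a closed ball of $\mathcal H$ into itself has a fixed point.*

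## 3. Main results

**Theorem 3.1** ([2, Theorem 3.2]). *Let $K$ be a nonempty closed convex subset of the finite-dimensional space $\mathcal H$, and assume that*

(i) *$T$ is positive semidefinite plus on $0^+K$;*

(ii) *every sequence $\{x^k\}\subset K$ with $\|x^k\|\to\infty$ satisfies $\displaystyle\limsup_{k\to\infty}\frac{\langle Tx^k,x^k\rangle}{\|x^k\|}\ge0$;*

(iii) *some $\bar x\in K$ satisfies $\langle T\bar x+c,v\rangle>0$ for all $v\in(0^+K)\setminus\{0\}$.*

*Then $\mathrm{Sol}(T,c,K)\neq\varnothing$.*

*Proof.* For $x\in K$, put

$$
\mu(x)=\max\{0,\langle F(x),x-\bar x\rangle\},\qquad
\Psi(x)=\frac{x-F(x)+\mu(x)\,\bar x}{1+\mu(x)}.
$$

*Step 1: $\Psi$ is bounded on $K$.* Since $F$ is affine, it suffices to prove that

$$M:=\sup_{x\in K}\frac{\|x\|}{1+\mu(x)}<\infty. \tag{1}$$

If (1) fails, there are $x^k\in K$ with $t_k:=\|x^k\|\to\infty$ and $\mu(x^k)/t_k\to0$. After passing to a subsequence, $x^k/t_k$ converges to a unit vector $v$. For $y\in K$ and $s\ge0$, the points $(1-s/t_k)y+(s/t_k)x^k$ eventually lie in $K$ and tend to $y+sv$. Hence $v\in0^+K$. By the definition of $\mu$,

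$$
\frac{\langle Tx^k,x^k\rangle}{t_k}\le
\frac{\mu(x^k)+\langle Tx^k+c,\bar x\rangle-\langle c,x^k\rangle}{t_k}
\longrightarrow\langle Tv,\bar x\rangle-\langle c,v\rangle. \tag{2}
$$

Dividing once more by $t_k$ gives $\langle Tv,v\rangle\le0$, so $Tv=-T^*v$ by (i). The limit in (2) therefore equals $-\langle T\bar x+c,v\rangle$, which is negative by (iii). This contradicts (ii).

*Step 2: a fixed point gives a solution.* By Step 1, the continuous map $\Psi\circ P$ sends all of $\mathcal H$ into a closed ball. By Lemma 2.2 it has a fixed point $z$. Put $x=Pz\in K$ and $m=\mu(x)$. The equation $z=\Psi(x)$ reads $(1+m)(x-z)=F(x)+m(x-\bar x)$, so Lemma 2.1 gives

$$\langle F(x)+m(x-\bar x),\,y-x\rangle\ge0\quad\forall y\in K. \tag{3}$$

Taking $y=\bar x$ yields $\langle F(x),x-\bar x\rangle\le-m\|x-\bar x\|^2\le0$. Thus $m=0$, and (3) says that $x$ solves (sAVI). □

The argument also gives compactness, and it uses (i) and (iii) only through one consequence. We record this without claiming novelty for the statement.

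**Corollary 3.1.** *Let $K$ and $\mathcal H$ be as in Theorem 3.1. Assume* (ii)*, and suppose that some $\bar x\in K$ satisfies*

$$\langle Tv,\bar x\rangle<\langle c,v\rangle\quad\text{for all } v\in(0^+K)\setminus\{0\}\text{ with }\langle Tv,v\rangle\le0. \tag{4}$$

*Then $\mathrm{Sol}(T,c,K)$ is nonempty and compact. In particular, this conclusion holds under* (i)–(iii).

*Proof.* Assumptions (i) and (iii) served only to derive (4), which makes the limit in (2) negative. So (1) and Step 2 remain valid. Every solution $x$ has $\mu(x)=0$, and hence $\|x\|\le M$. The solution set is closed because $K$ is closed and $F$ is continuous. □

## 4. Examples

The proof above does not depend on this section. In both examples $K$ is bounded, so $0^+K=\{0\}$ and (i)–(iii) hold trivially.

The abstract, introduction and conclusions of [2] take $\mathcal H$ to be finite-dimensional, while the first sentence of its Section 2 says "infinite-dimensional". The first example shows that the theorem is false under the latter reading, so nothing is lost in our statement.

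**Example 4.1.** Let $K$ be the closed unit ball of $\mathcal H=L^2(0,1)$, and let

$$(Tx)(t)=-t\,x(t),\qquad c(t)=-\tfrac12(1-t).$$

A solution $x$ of (sAVI) minimizes $\langle F(x),\cdot\rangle$ over $K$. Hence $F(x)=-\lambda x$ for some $\lambda\ge0$, with $\|x\|=1$ if $\lambda>0$. This forces

$$x(t)=\frac{1-t}{2(\lambda-t)}\quad\text{for almost every } t.$$

If $0\le\lambda<1$, this function is not square integrable. If $\lambda\ge1$, then $\|x\|\le\frac12$, contrary to $\|x\|=1$. Thus $\mathrm{Sol}(T,c,K)=\varnothing$.

The second example shows that any proof of Theorem 3.1 also proves Brouwer's theorem, so Lemma 2.2 is no stronger than the problem requires. For nonlinear variational inequalities this implication is standard (see [14, Proposition 4.1]). The affine construction below adapts the imitation game idea of McLennan and Tourky [15].

**Example 4.2.** Let $B\subset\mathbb R^n$ be a closed ball and let $f:B\to B$ be continuous. In $\mathcal H=\mathbb R^n\times\mathbb R^n\times\mathbb R$, put

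$$\gamma(u)=(u,f(u),\|u\|^2),\quad K=\operatorname{conv}\gamma(B),\quad T(u,w,s)=(-2w,0,0),\quad c=(0,0,1).$$

The set $K$ is compact and convex, so Theorem 3.1 provides a solution $x=(u,w,s)$. Write it as a finite convex combination $x=\sum_i\lambda_i\gamma(u_i)$ with $u_i\in B$ and $\lambda_i>0$. Then $w=\sum_i\lambda_if(u_i)\in B$, and

$$
0\le\langle Tx+c,\gamma(w)-x\rangle=-\|w\|^2+2\langle w,u\rangle-s=-\sum_i\lambda_i\|u_i-w\|^2.
$$

Hence every $u_i$ equals $w$, and so $w=f(w)$.

## 5. Conclusions

Under assumptions (i)–(iii), and in finite dimension, a solution of (sAVI) is obtained by projecting a fixed point of one explicit bounded map onto $K$. This proves the main theorem of [2] at full strength from Brouwer's theorem for a ball and the basic properties of the metric projection. The estimate that bounds the map also shows that the solution set is compact.

## References

[1] N. N. Tam, "Some stability results for the semi-affine variational inequality problem," *Acta Math. Vietnam.*, vol. 29, no. 3, pp. 271–280, 2004.

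[2] V.-D. Vu, "A note on the existence of solutions to the semi-affine variational inequalities problems," *HPU2. Nat. Sci. Tech.*, vol. 3, no. 2, pp. 35–45, 2024, doi: 10.56764/hpu2.jos.2024.3.2.35-45.

[3] M. S. Gowda and T. I. Seidman, "Generalized linear complementarity problems," *Math. Program.*, vol. 46, pp. 329–340, 1990.

[4] G. Isac, V. Bulavski, and V. Kalashnikov, "Exceptional families, topological degree and complementarity problems," *J. Glob. Optim.*, vol. 10, no. 2, pp. 207–225, 1997.

[5] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, pp. 271–310, 1966.

[6] D. Kinderlehrer and G. Stampacchia, *An introduction to variational inequalities and their applications*. SIAM, 2000.

[7] J. J. Moré, "Coercivity conditions in nonlinear complementarity problems," *SIAM Rev.*, vol. 16, no. 1, pp. 1–16, 1974.

[8] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems*. Springer, 2003.

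[9] G. Allen, "Variational inequalities, complementarity problems, and duality theorems," *J. Math. Anal. Appl.*, vol. 58, pp. 1–10, 1977.

[10] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, no. 2, pp. 286–295, 1951.

[11] B. C. Eaves, "On the basic theorem of complementarity," *Math. Program.*, vol. 1, pp. 68–75, 1971.

[12] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, no. 3, pp. 691–714, 1992.

[13] L. E. J. Brouwer, "Über Abbildung von Mannigfaltigkeiten," *Math. Ann.*, vol. 71, pp. 97–115, 1911.

[14] P. Gourdel, C. Le Van, N.-S. Pham, and C. Tran Viet, "Hartman–Stampacchia theorems, Gale–Nikaidô–Debreu lemma, and Brouwer and Kakutani fixed-point theorems," arXiv:2604.05603, 2026.

[15] A. McLennan and R. Tourky, "From imitation games to Kakutani," manuscript, 2005.
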